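\documentclass{article}
\usepackage{amssymb, amsmath, latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1}\par\nopagebreak\noindent}
\newcommand{\done}{\hfill$\blacksquare$\par}

\begin{document}
\title{\bf A Short Proof of the Period-halving Bifurcation\\
of a Neuronal Recurrence Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Ndoundam's bifurcation theorem for
recurrences $x(n)={\bf 1}[\sum_{f=1}^{h}a_f x(n-f)-\theta]$. Let
$p_0>\dots>p_{r-1}$ be the primes between $2m$ and $3m$, assume $r\geq 2$, and
put $h=(6m-1)r^2$. We exhibit an equation of memory length $h$ and an initial
configuration that generate a cycle of length $rp_0\cdots p_{r-1}$. For each
$0\le d<r$, an arbitrarily small perturbation of the equation generates, from the
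same configuration, a transient of length $rp_0\cdots p_d+h+d+1-r(1+p_d)$. The
transient ends in a cycle of length $rp_{d+1}\cdots p_{r-1}$, or in a fixed point
if $d=r-1$. The sequences are those of the original theorem. The weights are
different: all of them are nonnegative, and the verification rests on one
divisibility observation.
\end{abstract}

\section{Introduction}

In the model of Caianiello and De Luca \cite{CL}, an isolated neuron decides
whether to fire by weighing its last $h$ states. Its state $x(n)\in\{0,1\}$
obeys the {\it neuronal recurrence equation}
\begin{equation}\label{eq:model}
x(n)={\bf 1}\left[\sum_{f=1}^{h}a_f\,x(n-f)-\theta\right],
\end{equation}
with the following terminology:
\begin{itemize}
\item $h$ is the memory length, and the first $h$ terms, which are given, form the
initial configuration;
\item $a_f\in\mathbb{R}$ is the weight of the lag $f$, and $\theta\in\mathbb{R}$ is
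the threshold;
\item ${\bf 1}[u]$ equals $1$ for $u\geq 0$ and $0$ for $u<0$.
\end{itemize}
Such a sequence is eventually periodic. Its {\it transient length} is the least
number of initial terms whose removal leaves a periodic sequence, and its
{\it period} is the least period of what is left. Period $1$ means a fixed point.

Ndoundam \cite{N12} constructed a chain of equations, each a perturbation of the
one before, along which the period passes through successive divisors down to
$1$. The last equation reaches its fixed point after a time exponential in a
power of $h$. We keep his name for this phenomenon, period-halving bifurcation,
although the factors removed from the period are larger than $2$.

We reprove this theorem with the same memory length, initial configuration,
periods and transient lengths. The simplification comes from the choice of
perturbation. In \cite{N12} it is inhibitory, and it cancels a firing when a
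certain count of past firings reaches a critical value. Ours is excitatory. We
raise the threshold by $\varepsilon$ and add $\varepsilon$ to the weights of a set
$A$ of lags, so that a firing survives as soon as {\it one} past firing is seen at
a lag in $A$. The pigeonhole principle supplies that past firing.

Section 2 reviews earlier work. Section 3 sets up the periodic sequence $y$.
Section 4 defines the perturbed equations, and Section 5 gives their dynamics and
the theorem. Section 6 concludes. All lemmas and the theorem are proved in the
Appendix, without appeal to any earlier result on these equations.

\section{Previous Results}

Cosnard and Goles \cite{CG} analysed the bifurcations produced by varying the
threshold when the weights are geometric.

Cosnard, Tchuente and Tindo \cite{CTT} obtained long cycles by shuffling: if all
lags are multiplied by $r$, the equation runs $r$ of its sequences independently,
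one on each residue class modulo $r$. The method was developed by Tchuente and
Tindo \cite{TT} and, for excitatory weights, by Ndoundam and Tchuente \cite{NT04}.
The latter authors also obtained long transients, by perturbing a shuffle so that
one of its subsequences dies out very late \cite{NT03}.

In \cite{N12}, the first $d+1$ subsequences are made to die out together. The
theorem there comes after twenty-two lemmas and five propositions, and the proof
follows the orbit through five phases. Eb\'el\'e and Ndoundam \cite{EN} consider a
variant for arbitrary initial configurations, for which they rely on the technique
of \cite{N12}. We do not treat that variant. More recently, equation
(\ref{eq:model}) has been studied as an autoregressive threshold function, and has
been shown to simulate threshold circuits \cite{MJV} and a digit-extraction
recursion \cite{DMM}. Those encodings serve other purposes and are not used here.

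Our debts are as follows. The sequences $y$ and $z$ and the set of lags $B$ below
are taken from \cite{N12}. The shuffle comes from \cite{CTT}, and the idea of
extinguishing a subsequence by a perturbation from \cite{NT03}. The count in
Lemma \ref{lem:y}(b) is a form of \cite[Proposition 1]{NT04}. Our contribution is
the perturbation (\ref{eq:z}) and its analysis in Lemmas \ref{lem:witness} and
\ref{lem:z}.

\section{Preliminaries}

Let $m$ be a positive integer, and let $p_0>p_1>\dots>p_{r-1}$ be the primes
strictly between $2m$ and $3m$. Their number $r$ is written $\rho(m)$ in
\cite{N12}. We assume $r\geq 2$ and set $h=(6m-1)r^2$. Since $r<m$ and
$2m<p_i\leq 3m-1$,
\begin{equation}\label{eq:size}
2r<p_i \qquad\text{and}\qquad 2r^2p_i\leq h \qquad (0\leq i<r).
\end{equation}

It is convenient to start the clock at time $r-h$. The initial configuration
then occupies the times $r-h,\dots,r-1$, and the recurrence applies for
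$n\geq r$. Our time $n$ is the time $n+h-r$ of \cite{N12}.

\begin{notation}
For $0\leq i<r$, let
\[
S_i=i+rp_i\mathbb{Z},\qquad B_i=\{\,jrp_i : 1\leq j\leq 2r\,\}.
\]
We call $S_i$ the $i$-th track. Put $Y=\bigcup_i S_i$ and $B=\bigcup_i B_i$, and
let $y:\mathbb{Z}\to\{0,1\}$ be the indicator function of $Y$. For a sequence $x$
and a set of lags $F$, write
\[
x_F(n)=\sum_{f\in F}x(n-f).
\]
\end{notation}

Different tracks lie in different residue classes modulo $r$, and
$B\subseteq\{1,\dots,h\}$ by (\ref{eq:size}). The following observation drives the
whole proof.

\begin{lemma}\label{lem:key}
If two elements of $Y$ differ by an element of $B_b$, then both lie in $S_b$.
\end{lemma}

Its first use is to find an equation for $y$.

\begin{lemma}\label{lem:y}
{\rm (a)} If $n\in S_i$, then $\{f\in B: n-f\in Y\}=B_i$, so that $y_B(n)=2r$.\\
{\rm (b)} If $n\notin Y$, then $y_B(n)\leq r$.
\end{lemma}

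Thus $y$ satisfies the neuronal recurrence equation
\begin{equation}\label{eq:y}
y(n)={\bf 1}\bigl[\,y_B(n)-2r\,\bigr].
\end{equation}

\section{Construction of the perturbed equation $z$}

Fix $d$ with $0\leq d<r$, and let
\[
T=rp_0p_1\cdots p_d .
\]
We first write down the sequence that we wish to generate. Let $Z$ be obtained
from $Y$ by deleting all elements $n\geq T$ of the tracks $S_0,\dots,S_d$, and let
$z=z(\cdot,d)$ be the indicator function of $Z$. Then $z\leq y$. Since $T>r$, the
sequences $z$ and $y$ have the same initial configuration.

For $\ell\leq d$ we have $rp_\ell\mid T$, so the first element deleted from
$S_\ell$ is $T+\ell$. Let $A$ consist of all lags at which no firing of $y$ is
seen from any of these $d+1$ times:
\begin{equation}\label{eq:A}
A=\bigl\{\,f\in\{1,\dots,h\} : T+\ell-f\notin Y \text{ for all }
0\leq \ell\leq d\,\bigr\}.
\end{equation}
For $0<\varepsilon\leq 1/h$, the perturbed equation is
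\begin{equation}\label{eq:z}
z(n)={\bf 1}\bigl[\,z_B(n)+\varepsilon\,z_A(n)-(2r+\varepsilon)\,\bigr].
\end{equation}
It arises from (\ref{eq:y}) by adding $\varepsilon$ to the threshold and to the
weight of each lag in $A$.

By construction, $z_A$ vanishes at the times $T,\dots,T+d$. The second use of
Lemma \ref{lem:key} is to show that it does not vanish when a firing is required.

\begin{lemma}\label{lem:witness}
If $n\in Z$ and $n\geq r$, then $z_A(n)\geq 1$.
\end{lemma}

\section{Dynamical behavior of the perturbed equation $z$}

One verification covers the transient and the cycle together.

\begin{lemma}\label{lem:z}
The sequence $z$ satisfies {\rm (\ref{eq:z})} for every $n\geq r$.
\end{lemma}

As $y$ and $z$ are explicit, their periods and transient lengths can be read off.

\begin{lemma}\label{lem:lengths}
The sequence $y$ is periodic, with period $rp_0\cdots p_{r-1}$. The sequence
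$\{z(n,d):n\geq r-h\}$ has period
\[
Per(d)=\begin{cases}
rp_{d+1}\cdots p_{r-1} & \text{if } d\leq r-2,\\
1 & \text{if } d=r-1,
\end{cases}
\]
and transient length
\[
Tra(d)=rp_0\cdots p_d+h+d+1-r(1+p_d).
\]
\end{lemma}

We arrive at Theorem 1 of \cite{N12}, together with the exact lengths given in
Lemma 22 of that paper (in the numbering of its arXiv version).

\begin{theorem}\label{thm:main}
Let $p_0>\dots>p_{r-1}$ be the primes strictly between $2m$ and $3m$, where $m$ is
a positive integer for which $r\geq 2$. Let $h=(6m-1)r^2$ and
$0<\varepsilon\leq 1/h$. There are $r+1$ neuronal recurrence equations, of memory
length $h$ and with nonnegative weights, which generate from one common initial
configuration sequences $y,z(\cdot,0),\dots,z(\cdot,r-1)$ such that:
\begin{itemize}
\item $y$ has no transient and has period $rp_0\cdots p_{r-1}$, and its equation
does not depend on $\varepsilon$;
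\item any two of the equations differ by at most $\varepsilon$ in each weight and
in the threshold;
\item $z(\cdot,d)$ has transient length $Tra(d)$ and period $Per(d)$, for
$0\leq d<r$;
\item in the list $y,z(\cdot,0),\dots,z(\cdot,r-1)$, each period after the first is
a proper divisor of the preceding one, and $z(\cdot,r-1)$ ends in a fixed point.
\end{itemize}
\end{theorem}

\noindent{\bf Example.} For $m=5$ we have $r=2$, $h=116$ and
$Y=26\mathbb{Z}\cup(1+22\mathbb{Z})$, of period $286$. For $d=0$, the set $A$ omits
exactly the lags congruent to $0$ modulo $26$ or to $3$ modulo $22$. The transient
length is $115$ and the period is $22$. For $d=1$, it omits exactly the lags
congruent to $0$ or $1$ modulo $26$, or to $0$ or $-1$ modulo $22$. The sequence
is null after a transient of length $380$.

\begin{remark}\rm
As $m\to\infty$, the prime number theorem gives $r\sim m/\ln m$ and
$\ln(p_0\cdots p_{r-1})\sim m$. Hence $h(\ln h)^2\sim 54m^3$, and the time needed to
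reach the fixed point is
\[
Tra(r-1)=\exp\Bigl((1+o(1))\sqrt[3]{h(\ln h)^2/54}\,\Bigr).
\]
This is the growth called exponential in \cite{N12}.
\end{remark}

\begin{remark}\rm
The proof differs from that of \cite{N12} in three respects.
\begin{itemize}
\item On the lags $d<f\leq h-d$, our set $A$ is the complement of the set $A(d)$
perturbed in \cite{N12}. There, the number of firings seen through $A(d)$ must be
compared with a critical total, and all tracks contribute to it. Here we need
only one firing, on a track of our choice.
\item The dying out of a track needs no separate analysis. Once one of its firings
is missing, the next one has at most $2r-1$ of the $2r$ inputs it requires.
\item We substitute an explicit sequence into the equation. This replaces the
composition lemmas, the auxiliary recurrences and the five phases.
\end{itemize}
\end{remark}

\begin{remark}\rm
The same perturbation also works on the equation for $y$ used in \cite{N12}. That
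equation has threshold $2r$ and gives the lag $jrp_b\in B$ an integer weight
$\omega_j\leq 2$. The sums $\omega_1+\dots+\omega_s$ $(1\le s\le 2r)$ are positive,
and the last of them equals $2r$. Replace $z_B(n)$ by the corresponding weighted
sum. By Lemma \ref{lem:y}(a), this sum equals $2r$ on $Z$ and at $T,\dots,T+d$, and
equals $2r$ minus one of the sums above at every later deleted time. For
$n\notin Y$ it is at most $2(r-1)$, because each $B_b$ contributes at most one
term, as in the proof of Lemma \ref{lem:y}(b), and the $B_b$ with
$b\equiv n\pmod r$ contributes none. The three cases in the proof of
Lemma \ref{lem:z} therefore have the same conclusions.
\end{remark}

\section{Conclusion}

Ndoundam's bifurcation, with its exact periods and transient lengths, follows from
the fact that a short progression of difference $rp_b$ either lies in the track
$S_b$ or meets $Y$ at most once. This fact lets one equation sustain all the
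tracks. It also lets a small perturbation stop the first $d+1$ of them at the
moment they come back into phase. No inhibitory weight is needed.

\appendix
\section*{Appendix}

\proofof{Lemma \ref{lem:key}}
The difference is $jrp_b$ with $1\leq j\leq 2r$. The two elements are congruent
modulo $r$, so they lie in the same track $S_a$. Hence $p_a\mid jp_b$. Since
$j<p_a$ by (\ref{eq:size}), we get $a=b$.
\done

\proofof{Lemma \ref{lem:y}}
(a) If $f\in B_i$, then $n-f\in S_i$. Conversely, if $f\in B_b$ and $n-f\in Y$, then
$n\in S_b$ by Lemma \ref{lem:key}, so $b=i$.

\noindent
(b) Suppose that $n-f$ and $n-f'$ lie in $Y$ for two lags $f<f'$ of the same set
$B_b$. As $f'-f\in B_b$, Lemma \ref{lem:key} gives $n-f\in S_b$. Then $n\in S_b$, a
contradiction. So each of the $r$ sets $B_b$ contributes at most $1$ to $y_B(n)$.
\done

\proofof{Lemma \ref{lem:witness}}
Write $n=rq+i$ with $q\geq 1$ and $0\leq i<r$, so that $n\in S_i$. For
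$0\leq\ell\leq d$, put $s_\ell=T+\ell-n$. Note that $r\mid s_\ell$ only if $\ell=i$.
We choose an index $b$ such that
\begin{equation}\label{eq:choice}
\text{all elements of $S_b$ below $n$ lie in $Z$, and no $s_\ell$ is divisible by
$rp_b$.}
\end{equation}
If $i>d$, then $b=i$ has these properties. If $i\leq d$, then $n<T$ because
$n\in Z$. So nothing has been deleted below $n$, and $0<q<p_0\cdots p_d$. Take
$b\leq d$ with $p_b\nmid q$. Then $s_i=r(p_0\cdots p_d-q)$ is not divisible by
$rp_b$, and (\ref{eq:choice}) holds.

Let $U$ be the set of the $2r$ largest elements of $S_b$ below $n$. Each translate
$U+s_\ell$ is disjoint from $S_b$ by (\ref{eq:choice}), and any two of its points
differ by an element of $B_b$. By Lemma \ref{lem:key}, it has at most one point in
$Y$. There are only $d+1<2r$ translates, so some $u\in U$ satisfies
$u+s_\ell\notin Y$ for all $\ell$.

Put $f=n-u$. Then $1\leq f\leq 2r^2p_b\leq h$, and $T+\ell-f=u+s_\ell\notin Y$ for
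all $\ell$. Thus $f\in A$. Finally, $z(n-f)=z(u)=1$ by (\ref{eq:choice}).
\done

\proofof{Lemma \ref{lem:z}}
The quantity in brackets in (\ref{eq:z}) is
\[
E=\bigl(z_B(n)-2r\bigr)+\varepsilon\bigl(z_A(n)-1\bigr).
\]
We must show that $E\geq 0$ exactly when $n\in Z$.

\smallskip\noindent
{\it First case: $n\in Z$.} Let $S_i$ be the track of $n$. Its elements below $n$
lie in $Z$, so $z_B(n)\geq |B_i|=2r$. By Lemma \ref{lem:witness}, $z_A(n)\geq 1$.
Hence $E\geq 0$.

\smallskip\noindent
{\it Second case: $n\in\{T,\dots,T+d\}$.} Here $z_B(n)\leq y_B(n)=2r$ by
Lemma \ref{lem:y}(a), and $z_A(n)=0$ by (\ref{eq:A}). Hence $E\leq-\varepsilon<0$.

\smallskip\noindent
{\it Third case: any other $n\notin Z$.} If $n\notin Y$, then
$z_B(n)\leq y_B(n)\leq r$ by Lemma \ref{lem:y}(b). If $n\in Y$, then $n$ is a
deleted element of some track $S_\ell$, but not the first one. So $n-rp_\ell$ is
deleted too, and $z_B(n)\leq y_B(n)-1=2r-1$. Either way,
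$E\leq -1+\varepsilon(h-1)<0$.
\done

\proofof{Lemma \ref{lem:lengths}}
Let $W=\bigcup_{i\in I}S_i$ for some $I\subseteq\{0,\dots,r-1\}$. The tracks of $W$
are its nonempty intersections with the residue classes modulo $r$, so a
translation preserving $W$ permutes them. Their common differences are distinct,
so it fixes each of them. The least period of $W$ is therefore
${\rm lcm}\{rp_i:i\in I\}$. This equals $r\prod_{i\in I}p_i$ if $I\neq\emptyset$, and
$1$ if $I=\emptyset$. Taking $W=Y$ gives the claim on $y$.

Now take $I=\{i:d<i<r\}$, and let $w$ be the indicator function of $W$. It has
period $Per(d)$. The sequences $z$ and $w$ differ exactly at the undeleted elements
of $S_0,\dots,S_d$. Since the primes decrease, the last such element is
\[
n^*=\max_{0\leq\ell\leq d}\,(T+\ell-rp_\ell)=T+d-rp_d\ \geq 0 .
\]
Two periodic sequences that eventually agree are equal. So a tail of $z$ is
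periodic if and only if it starts after $n^*$, and it then has period $Per(d)$. The
clock starts at $r-h$, so the transient length is $n^*+1-(r-h)=Tra(d)$.
\done

\proofof{Theorem \ref{thm:main}}
Take equation (\ref{eq:y}) and the $r$ equations (\ref{eq:z}), one for each $d$,
with initial configuration $y(r-h),\dots,y(r-1)$. An equation and an initial
configuration determine the sequence, so by Lemmas \ref{lem:y} and \ref{lem:z} they
generate $y$ and the $z(\cdot,d)$. Every weight and threshold is that of
(\ref{eq:y}) increased by $0$ or $\varepsilon$. The lengths, and with them the
divisibility claims, are given by Lemma \ref{lem:lengths}.
\done

\end{document}
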